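# Latent Indecision and the Worst-Case Price of Forced Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flanigan and Si model an individual who weighs $d$ linear priorities. The individual is indifferent when the total evidence in a comparison is below $\tau_r$, and conflicted when the net evidence is below a $\tau_\kappa$ fraction of the total. We ask what any learner can achieve from forced comparisons if decisive queries are answered correctly and the others arbitrarily. For a worst-case regret target $\varepsilon$ between a constant multiple of the thresholds and $1/3$, the number of queries needed is $\exp(\Theta(\tau_\kappa^2\tau_r d/\varepsilon^2))$, up to factors polynomial in $d/\varepsilon$. In this range, either kind of indecision alone has polynomial cost, while the two together have exponential cost. The lower bound holds for an individual who falls back on equal weights when undecided. For $0<\tau_r<1$, exact indecision reports reduce the cost to $O(d\log(d/\varepsilon))$, but an exponential bound returns if the reports may be slightly overused. With unlimited forced comparisons, the optimal worst-case regret is $(1+o(1))\max\{\tau_\kappa,\tau_r/2\}$ as the thresholds vanish. For fixed positive thresholds, the optimal guarantee on average regret over uniform inputs tends to that of random guessing as $d$ grows.

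## 1 Introduction

Systems that allocate organs, route donations or rank text are often tuned by showing a person two options and requiring a choice. Flanigan and Si [2026], henceforth FS, explain why the person may have no real answer to give. The options may differ too little on everything that matters (*indifference*), or strong considerations may point both ways (*conflict*).

FS measure the consequences by simulation. With five priorities, a Bayesian learner, and three ways of resolving indecision, forcing a choice produces worst-case regret of 17–39% but average regret of at most 2.6%. They also find that indecision reports accelerate learning.

These experiments leave open whether the losses belong to the learner or to the query format. A learner who knew the thresholds might try to steer toward queries that the individual finds easy. We show that this can be exponentially hard. The obstacle is an individual who, when undecided, *tallies*: they add up the features with equal weights, a familiar heuristic [Dawes 1979]. Their true weights can be far from equal, yet a query that exposes the difference is very hard to find.

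Our results concern the linear model of FS. Except in Remark 3.3, decisive queries are answered without noise. Guarantees must hold for all weights and all ways of resolving indecision.

**Contribution I: The Query Complexity of Forced Comparisons (Sections 3.1–3.2).** Let $Q(\varepsilon)$ be the number of forced comparisons needed for worst-case regret $\varepsilon$. There are absolute constants $c,C>0$ such that, whenever $700\max\{\tau_r,\tau_\kappa\}\le\varepsilon\le1/3$,

$$c\,\exp\!\Big(c\,\frac{\tau_\kappa^2\tau_r d}{\varepsilon^2}\Big)\ \le\ Q(\varepsilon)\ \le\ \Big(\frac d\varepsilon\Big)^{C}\exp\!\Big(C\,\frac{\tau_\kappa^2\tau_r d}{\varepsilon^2}\Big).$$

The lower bound allows adaptive, randomized learners, and the upper bound uses a fixed questionnaire. For fixed positive thresholds, even regret $0.99$, out of a maximum of $1$, requires $e^{\Omega(d)}$ queries.

**Contribution II: The Value of Indecision Reports (Section 3.3).** For $0<\tau_r<1$, exact reports need only $O(d\log(d/\varepsilon))$ queries, so their advantage can be exponential. FS caution that people may overuse an indecision option. For thresholds in $(0,1/2]$, we show that letting the individual inflate them by any fixed fraction, query by query, restores an exponential lower bound.

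**Contribution III: Irreducible Regret (Section 4).** With unlimited forced comparisons, we find the optimal worst-case regret to first order in the thresholds. We also show that the small average regret seen by FS cannot be guaranteed in high dimension. Once $d\gg(\tau_\kappa\tau_r)^{-2}$, no learner can guarantee appreciably better than a random choice.

### 1.1 Related Work

**Unreliable comparisons (Contribution I).** With correct answers, $O(d\log(d/\varepsilon))$ comparisons suffice to learn linear weights [Ge et al. 2024]. Zilberstein et al. [2026] study elicitation that tolerates an additive error. Arbitrary answers near a decision boundary appear in Blum et al. [1995] and Ajtai et al. [2016]. In the FS model, the unreliable region is set by two thresholds and by a total-evidence term that itself depends on the unknown weights. Our exponent describes how these interact.

**Reconstruction from noisy linear queries (Contributions I and III).** The closest technical precedents are the reconstruction results of Dinur and Nissim [2003] and the Euclidean reconstruction game of Filmus et al. [2026], where exponential query counts also arise. Queries in both return numbers with a fixed additive error. Our lower bound uses the standard statistical-query method of answering from a reference distribution [Kearns 1998; Feldman et al. 2017]. Our upper bound borrows the idea of guessing signs block by block from polytope approximations of the ball [Kochol 1994]. The new step turns such sign patterns into comparisons that two unknown individuals both find decisive. Moran and Nesterova [2025] relate limiting reconstruction error to the radius of a consistent set, a viewpoint we use in Section 4.

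**Reported indecision (Contribution II).** McElfresh et al. [2021] model indecision in moral comparisons, and Yan et al. [2016] show that abstentions can help active learning. Our positive result for reports is a simple variant of the coordinatewise search of Ge et al., included as a benchmark.

## 2 Model

### 2.1 Latent States and Forced Responses

An individual has weights $\omega$ in the probability simplex $\Delta\subset\mathbb R^d$, where $d\ge2$. Options have features in $[0,1]^d$, and we identify a comparison with the feature difference $q\in[-1,1]^d$. Its *decisiveness* and *valence* are

$$\kappa_\omega(q)=\langle\omega,q\rangle,\qquad r_\omega(q)=\langle\omega,|q|\rangle,$$

where $|q|$ is taken coordinatewise. Fix thresholds $\tau_r,\tau_\kappa\in[0,1]$, known to the learner.

**Definition 2.1 (Latent State; FS).** The individual is *indifferent* on $q$ if $r_\omega(q)<\tau_r$. They are *conflicted* if $r_\omega(q)\ge\tau_r$ and $|\kappa_\omega(q)|<\tau_\kappa r_\omega(q)$. If neither holds and $\kappa_\omega(q)\neq0$, then $q$ is *decisive* for $\omega$.

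**Definition 2.2 (Admissible Responses).** A response function $A:[-1,1]^d\to\{\pm1\}$ is *admissible* for $\omega$ if $A(q)=\operatorname{sign}\kappa_\omega(q)$ on every decisive query.

### 2.2 Evaluation Metrics

FS (Appendix C) show that the worst-case regret of learned weights $\widehat\omega\in\Delta$ is

$$\operatorname{WC}(\widehat\omega;\omega)=\max\{\langle\omega,q\rangle: q\in[-1,1]^d,\ \langle\widehat\omega,q\rangle\le0\}.$$

We take this as the definition. Write $\omega(S)=\sum_{j\in S}\omega_j$. For all $S\subseteq[d]$ and $t\ge0$,

$$\omega(S)-\widehat\omega(S)\ \le\ \operatorname{WC}(\widehat\omega;\omega)\ \le\ \|\omega-t\widehat\omega\|_1. \tag{1}$$

For the first inequality, take $q=\mathbf 1_S-\widehat\omega(S)\mathbf 1$. For the second, note that $\langle\omega,q\rangle\le\langle\omega-t\widehat\omega,q\rangle$ for feasible $q$. In particular, worst-case regret and $\ell_1$ error agree within a factor of two.

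**Definition 2.3 (Query Complexity).** For $\varepsilon>0$, $Q(\varepsilon)$ is the least $T$ for which some adaptive, randomized learner asks at most $T$ queries and achieves $\operatorname{WC}\le\varepsilon$ with probability at least $3/4$, for every $\omega$ and every admissible $A$.

For *average regret*, we follow FS and draw five candidates independently and uniformly from $[0,1]^d$. A candidate $y$ has utility $\langle\omega,y\rangle$. The average regret of a rule is its expected utility loss against the best candidate, divided by the expected gap between the best and worst candidates. A random choice scores $1/2$.

### 2.3 Key Preliminary: Separating Queries

A query *separates* $\omega$ and $\omega'$ if it is decisive for both, with opposite signs. Three facts follow from the definitions.

1. Two weight vectors consistent with the same answers are not separated by any query asked.
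2. If no query separates two weight vectors, one response function is admissible for both.
3. Raising the thresholds enlarges the set of admissible response functions. A learner for larger thresholds therefore works for smaller ones.

## 3 Limit #1: Query Complexity

### 3.1 How many forced comparisons are necessary?

Fix an integer $2\le b\le d$ and a number $a\in(0,1]$. Let $n=\lfloor d/b\rfloor$, and let $u$ be uniform on the first $nb$ features. Split these features into $n$ groups of size $b$. Form $J$ by choosing one feature from each group, independently and uniformly, and set

$$\omega_J=(1-a)u+\frac an\mathbf 1_J.$$

The *tally* $A_0(q)$ is $+1$ if $\kappa_u(q)\ge0$ and $-1$ otherwise. Our individual has weights $\omega_J$, answers decisive queries correctly, and uses $A_0$ on all others.

**Lemma 3.1.** Let $\tau_r>0$ and $0<\eta\le a$. Fix $q$ and put $R=\max\{\tau_r,r_u(q)\}$. With probability at least $1-4\exp(-\eta^2\tau_rn/(4a^2))$ over $J$,

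$$|\kappa_{\omega_J}(q)-\kappa_u(q)|<\eta R\quad\text{and}\quad|r_{\omega_J}(q)-r_u(q)|<\eta R. \tag{2}$$

*Proof.* Let $w$ be $q$ or $|q|$. Then $\langle\omega_J-u,w\rangle=(a/n)\sum_iX_i$, where $X_i$ is the centered value of $w$ at the feature chosen from group $i$. The $X_i$ are independent and $|X_i|\le2$. Since $w_j^2\le|q_j|$, their variances sum to at most $nr_u(q)\le nR$. Put $t=\eta nR/a\le nR$. Bernstein's inequality gives

$$\Pr\Big[\Big|\sum_iX_i\Big|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2nR+4t/3}\Big)\le2\exp\Big(-\frac{\eta^2nR}{4a^2}\Big).$$

Use $R\ge\tau_r$ and add the bounds for the two choices of $w$. ∎

**Theorem 3.2 (Lower Bound).** Let $\tau_r,\tau_\kappa>0$.

(a) If $\tau_\kappa\le\varepsilon\le1/3$, then
$$Q(\varepsilon)\ge\frac1{16}\exp\Big(\frac{\tau_\kappa^2\tau_r\lfloor d/2\rfloor}{144\,\varepsilon^2}\Big).$$

(b) For every integer $3\le b\le d$,
$$Q(1-2/b)\ge\frac1{16}\exp\Big(\frac{\tau_\kappa^2\tau_r\lfloor d/b\rfloor}{16}\Big).$$

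Both bounds hold even if the learner is told that indecision is resolved by $A_0$.

*Proof.* Take $(a,b)=(3\varepsilon,2)$ for (a), and $a=1$ for (b). Let $\eta=\tau_\kappa/2\le a$ and $E=\tau_\kappa^2\tau_rn/(16a^2)$. In each case $E$ is the stated exponent.

*A fixed query rarely departs from the tally.* Suppose (2) holds and $q$ is decisive for $\omega_J$. Then $r_{\omega_J}(q)\ge\tau_r$ and $r_{\omega_J}(q)>r_u(q)-R/2$, so $r_{\omega_J}(q)\ge R/2$. Hence

$$|\kappa_{\omega_J}(q)|\ge\tau_\kappa R/2>|\kappa_{\omega_J}(q)-\kappa_u(q)|,$$

and the answer equals $A_0(q)$. On other queries the answer is $A_0(q)$ by construction. So a fixed query departs from the tally with probability at most $4e^{-E}$.

*Adaptivity does not help.* Fix the learner's coins and run it against $A_0$. This produces at most $T$ queries and an output $\widehat\omega_0$, none of which depends on $J$. With probability at least $1-4Te^{-E}$, the individual agrees with $A_0$ on all these queries. The real run then also outputs $\widehat\omega_0$.

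*That output is poor.* In (a), $\omega_J(J)=(1+a)/2$. The set $J$ has the same law as its complement in $[2n]$, so $\widehat\omega_0(J)\le1/2$ with probability at least $1/2$. By (1), the regret is then at least $a/2>\varepsilon$.

In (b), $\omega_J(J)=1$ and $\mathbb E\,\widehat\omega_0(J)\le1/b$. By Markov's inequality and (1), the regret exceeds $1-2/b$ with probability at least $1/2$.

Averaged over $J$ and its coins, the learner fails with probability at least $1/2-4Te^{-E}$. This is at most $1/4$ only if $T\ge e^E/16$. ∎

The two thresholds play different roles. Conflict hides the signal in queries that involve many features, because the unknown weights average out. Indifference hides it in queries that involve few features, because they carry too little evidence.

**Remark 3.3 (Logistic Noise).** Suppose decisive queries are instead answered $+1$ with probability $(1+e^{-\beta\kappa_\omega(q)})^{-1}$. They satisfy $|\kappa_\omega(q)|\ge\tau_\kappa\tau_r$, so noise adds at most $e^{-\beta\tau_\kappa\tau_r}$ to each departure probability. The same proof gives

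$$T\ge\tfrac1{20}\exp\big(\min\{E,\ \beta\tau_\kappa\tau_r\}\big).$$

This remains exponential in $d$ when $\beta=\Omega(d)$, which corresponds to Bradley–Terry coefficients $\beta\omega_j$ of constant average size. Some dependence on $\beta$ is necessary. If $\beta$ is fixed and known and $0<\tau_r<1$, the query $\tau_r\mathbf 1+(1-\tau_r)e_j$ is always decisive, and its error frequency reveals $\omega_j$.

### 3.2 Can the lower bound be improved?

Once $\varepsilon$ is a sufficiently large multiple of the thresholds, the exponent is optimal up to a constant factor.

**Theorem 3.4 (Matching Upper Bound).** Let $0<\varepsilon\le1$ and $\max\{\tau_r,\tau_\kappa\}\le\varepsilon/700$. There is an explicit set of

$$O\big((d/\varepsilon)^{12}\big)\cdot\exp\big(O(\tau_\kappa^2\tau_rd/\varepsilon^2)\big)$$

queries that separates every pair $\omega,\omega'$ with $\|\omega-\omega'\|_1>\varepsilon$. Asking these queries and returning any consistent weights gives $\ell_1$ error and worst-case regret at most $\varepsilon$.

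*Proof sketch.* Split the features into blocks of size about $\tau_rd$. Two distant weight vectors must differ substantially on some block. On that block we need a sign pattern whose correlation with their difference is about $\tau_\kappa/\varepsilon$. This requires guessing only one sign per $(\varepsilon/\tau_\kappa)^2$ features. We then pad the pattern to clear the indifference threshold, and shift it so that the two individuals fall on opposite sides. The full proof is in Appendix A.2. ∎

### 3.3 What if the individual can report indecision?

**Proposition 3.5 (Exact Reports).** Let $0<\tau_r<1$ and $0<\varepsilon\le1$. If the individual correctly reports whether each query is decisive, then $d\lceil\log_2(d/\varepsilon)\rceil$ queries give $\ell_1$ error at most $\varepsilon$.

*Proof.* Put $\lambda=\min\{\tau_r,1-\tau_r\}$. For $t\in[0,1]$, the query $q=\tau_r\mathbf 1+\lambda(e_j-t\mathbf 1)$ lies in $[0,1]^d$. It has $\kappa_\omega(q)=r_\omega(q)=\tau_r+\lambda(\omega_j-t)$, so it is decisive exactly when $\omega_j\ge t$. Binary search confines each $\omega_j$ to an interval of length at most $\varepsilon/d$. Return any point of $\Delta$ in the resulting box. ∎

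This gain depends on the reports being precise. Say that an individual *$\gamma$-overuses* indecision if, on each query, they report their latent state under some thresholds

$$\tau_r'\in[\tau_r,(1+\gamma)\tau_r],\qquad\tau_\kappa'\in[\tau_\kappa,(1+\gamma)\tau_\kappa],$$

which may depend on the query. Such an individual distinguishes indifference from conflict and never states a false preference.

**Corollary 3.6 (Overused Reports).** Let $\tau_r,\tau_\kappa\in(0,1/2]$ and $\gamma\in(0,1]$. For learners that must succeed against every $\gamma$-overusing individual, both bounds of Theorem 3.2 hold with their exponents multiplied by $\gamma^2/16$.

The proof is in Appendix A.3.

## 4 Limit #2: Irreducible Regret

Now give the learner the entire admissible response function $A$. Let $\operatorname{WC}^*$ be the infimum of the worst-case regret it can guarantee by outputting weights. Let $\operatorname{Avg}^*$ be the infimum of the expected average regret it can guarantee by outputting any rule, linear or not. Write $\sigma=\tau_r+\tau_\kappa$. Implied constants are absolute and do not depend on $d$.

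### 4.1 How small can worst-case regret be?

**Theorem 4.1 (Worst-Case Regret).** For all $d\ge2$,

$$\max\Big\{\tau_\kappa,\frac{\tau_r}{2+\tau_r}\Big\}\ \le\ \operatorname{WC}^*\ \le\ \max\Big\{\tau_\kappa,\frac{\tau_r}2\Big\}+O(\sigma^{3/2}).$$

*Proof sketch.* Two examples with two priorities give the lower bound. For the upper bound, we need one estimate that serves every consistent weight vector. If one priority dominates, we construct it directly. Otherwise, minimax duality reduces the problem to a random pair of consistent vectors, and no query separates such a pair. The full proof is in Appendix B.2. ∎

At the thresholds $\tau_r=\tau_\kappa=1/4$ used by FS, no learner in our setting can guarantee worst-case regret below 25%.

### 4.2 Does average regret stay small?

**Theorem 4.2 (Average Regret).** For all $d\ge2$,

$$\operatorname{Avg}^*=O\big(\sigma+\tau_\kappa\tau_r\sqrt d\big).$$

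If both thresholds are positive, then also

$$\operatorname{Avg}^*\ge\frac12-\frac2{\tau_\kappa\tau_r\sqrt d}.$$

*Proof sketch.* For the lower bound, start from equal weights and move slightly less than $\tau_\kappa\tau_r$ of the mass onto one feature. No decisive answer contradicts the tally. On random inputs, however, the other features average out and the hidden one determines which candidate is best. The full proof of both bounds is in Appendix B.3. ∎

Thus one small threshold, with the other zero, permits small average regret in every dimension. When both are small and positive, that guarantee breaks down at $d$ of order $(\tau_\kappa\tau_r)^{-2}$.

## 5 Discussion

Indifference and conflict are much more costly together than apart. The failure can also be invisible: in Theorem 3.2, the learner typically sees a transcript that equal weights fit perfectly. This strengthens the case made by FS for eliciting indecision. Corollary 3.6 adds that the consistency of those reports matters.

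The bounds have limits. Our exponential lower bounds concern large $d$ and say nothing useful at $d=5$. They do not apply if the learner knows that indecision is resolved by a correctly specified Bradley–Terry model. Theorem 3.4 counts queries and makes no claim about computation. Its constants are far from those of Theorem 3.2, and we have not determined $Q(\varepsilon)$ between $\operatorname{WC}^*$ and $700\max\{\tau_r,\tau_\kappa\}$.

## A Supplemental Materials from Section 3

### A.1 Building Separating Queries

For a pair $\omega,\omega'\in\Delta$, write

$$v=\omega-\omega',\qquad\mu=\tfrac12(\omega+\omega'),\qquad p=1-\max_j\mu_j.$$

Since $|v_j|\le2\mu_j$ and $\sum_jv_j=0$, we have $\|v\|_1\le4p$.

For $z\in\mathbb R^d$, let $z^\circ=z-\langle\mu,z\rangle\mathbf 1$ and $D(z)=\langle\mu,|z^\circ|\rangle$. Then $D$ is a seminorm, $D(z)\le2\langle\mu,|z|\rangle$, and

$$\kappa_\omega(z^\circ)=-\kappa_{\omega'}(z^\circ)=\tfrac12\langle v,z\rangle,\qquad r_\omega(z^\circ)+r_{\omega'}(z^\circ)=2D(z). \tag{3}$$

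A *prefix vector* is the indicator of $\{1,\dots,j\}$ for some $j\in[d]$.

**Lemma A.1 (Padding).** Let $g\in[-1,1]^d$ and $0<\lambda\le p/8$. There are a prefix vector $f$ and $s\in[-\frac12,\frac12]$ such that $z=g/4+sf$ satisfies

$$\|z^\circ\|_\infty\le1,\qquad\langle v,z\rangle\ge\tfrac14\langle v,g\rangle,\qquad D(z)=\max\{D(g)/4,\lambda\}.$$

*Proof.* The partial sums of $\mu$ rise from $0$ to $1$ in steps of at most $1-p$. So some prefix vector $f$ has $\langle\mu,f\rangle\in[p/2,1-p/2]$. It satisfies $D(f)=2\langle\mu,f\rangle(1-\langle\mu,f\rangle)\ge p/2$.

If $D(g)/4\ge\lambda$, take $s=0$. Otherwise, choose the sign of $s$ so that $s\langle v,f\rangle\ge0$. At $|s|=1/2$ we have $D(z)\ge p/4-\lambda\ge\lambda$, so by continuity some $s$ of that sign gives $D(z)=\lambda$. Any two coordinates of $z$ differ by at most $1$, so $\|z^\circ\|_\infty\le1$. ∎

**Lemma A.2 (Separation).** Let $\tau_r>0$ and $0<\tau_\kappa\le1/16$. For each $g\in[-1,1]^d$, there is an explicit set $\mathcal Q(g)$ of $O(d/(\tau_\kappa\tau_r)^3)$ queries that separates every pair satisfying

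$$p\ge32\tau_r\quad\text{and}\quad\langle v,g\rangle\ge128\,\tau_\kappa\big(\langle\mu,|g|\rangle+\tau_r\big). \tag{4}$$

*Proof.* We first separate such a pair at the doubled thresholds $(2\tau_r,2\tau_\kappa)$. Apply Lemma A.1 with $\lambda=4\tau_r$ and write $D=D(z)$. Then $4\tau_r\le D\le4(\langle\mu,|g|\rangle+\tau_r)$.

*Case 1: both valences of $z^\circ$ are at least $D/2$.* By (3), they lie in $[2\tau_r,2D]$. The two decisiveness values have opposite signs and magnitude at least $\langle v,g\rangle/8\ge4\tau_\kappa D$. So $z^\circ$ separates the pair at the doubled thresholds.

*Case 2: one valence of $z^\circ$ is below $D/2$.* Use $q=|z^\circ|-D\mathbf 1\in[-1,1]^d$. Its decisiveness values are $r_\omega(z^\circ)-D$ and $r_{\omega'}(z^\circ)-D$. By (3), these have opposite signs and magnitude above $D/2$. Both valences of $q$ lie in $[D/2,3D]$. Since $D/2\ge2\tau_r$ and $1/6\ge2\tau_\kappa$, the query $q$ separates the pair at the doubled thresholds.

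*Rounding.* Put $\delta=\tau_\kappa\tau_r$. Suppose a query has $r\ge2\tau_r$ and $|\kappa|\ge2\tau_\kappa r$. Moving it by at most $\delta$ in $\ell_\infty$ changes $r$ and $\kappa$ by at most $\delta$. We have $r-\delta\ge\tau_r$ and

$$|\kappa|-\delta\ge\tau_\kappa r+\delta\ge\tau_\kappa(r+\delta).$$

So the moved query is decisive at the original thresholds, with the same sign.

The queries in the two cases have the forms

$$g/4+sf+t\mathbf 1\qquad\text{and}\qquad|g/4+sf+t\mathbf 1|+t'\mathbf 1,$$

with $s,t,t'\in[-1,1]$. Let $\mathcal Q(g)$ contain all such vectors, with $f$ any prefix vector and $s,t,t'$ in a $\delta/3$-net of $[-1,1]$, each clipped coordinatewise to $[-1,1]$. Clipping does not increase the distance to a point of the cube. So some member lies within $\delta$ of the query found above. ∎

We next use a standard consequence of Hölder's inequality [Berger 1997]:

$$\mathbb EX^4\le3(\mathbb EX^2)^2\ \Longrightarrow\ \mathbb E|X|\ge\sqrt{\mathbb EX^2/3}. \tag{5}$$

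**Lemma A.3 (Sign Patterns).** Let $B\subseteq[d]$ and let $\ell\ge1$ be an integer. There is an explicit set $G_B$ of at most $(2d)^42^{\lceil|B|/\ell\rceil}$ vectors, each equal to $\pm1$ on $B$ and $0$ elsewhere, such that for every $v\in\mathbb R^d$,

$$\max_{g\in G_B}\langle v,g\rangle\ge\|v_B\|_1/\sqrt{3\ell}.$$

*Proof.* Let $H$ be a family of at most $(2d)^4$ sign vectors whose coordinates, under a uniform draw, are unbiased and four-wise independent. For example, evaluate all polynomials of degree at most three at $d$ points of the field of order $2^{\lceil\log_2d\rceil}$, and apply a nontrivial additive character.

Split $B$ into $\lceil|B|/\ell\rceil$ pieces of size at most $\ell$. By (5), each piece $P$ satisfies

$$\mathbb E_{h\in H}|\langle v_P,h_P\rangle|\ge\|v_P\|_2/\sqrt3\ge\|v_P\|_1/\sqrt{3\ell}.$$

So one $h\in H$ has $\sum_P|\langle v_P,h_P\rangle|\ge\|v_B\|_1/\sqrt{3\ell}$. Let $G_B$ contain every $h\in H$ restricted to $B$, with every choice of sign flips on the pieces. ∎

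### A.2 Proof of Theorem 3.4

Raise any threshold below $\varepsilon/(700d)$ to that value. A query that separates a pair at the raised thresholds also separates it at the original ones, and the hypothesis still holds. If either threshold was raised, the new value of $\tau_\kappa^2\tau_rd/\varepsilon^2$ is at most $1$. So it suffices to treat thresholds of at least $\varepsilon/(700d)$.

Partition $[d]$ into at most $1/\tau_r+1$ nonempty blocks of size at most $\lceil\tau_rd\rceil$. Put $\ell=\lfloor(\varepsilon/(700\tau_\kappa))^2\rfloor\ge1$. The questionnaire is the union of $\mathcal Q(g)$ over all blocks $B$ and all $g\in G_B$.

Since $\ell\ge\frac12(\varepsilon/(700\tau_\kappa))^2$, every block has

$$\lceil|B|/\ell\rceil\le2+10^6\,\tau_\kappa^2\tau_rd/\varepsilon^2.$$

There are at most $d$ blocks, and each $\mathcal Q(g)$ has size $O(d(d/\varepsilon)^6)$. This gives the stated size.

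Now let $\|v\|_1>\varepsilon$. Then $p>\varepsilon/4\ge32\tau_r$. Since $\sum_B(\mu(B)+\tau_r)\le3$, some block satisfies $\|v_B\|_1\ge\frac\varepsilon3(\mu(B)+\tau_r)$. Lemma A.3 supplies $g\in G_B$ with

$$\langle v,g\rangle\ge\frac{\varepsilon}{3\sqrt{3\ell}}\big(\mu(B)+\tau_r\big)\ge128\,\tau_\kappa\big(\mu(B)+\tau_r\big).$$

As $\langle\mu,|g|\rangle=\mu(B)$, condition (4) holds and the pair is separated. The learning guarantee follows from Section 2.3 and (1). ∎

### A.3 Proof of Corollary 3.6

Define the *reference report* to be the latent state of $u$, including its direction when decisive, with both thresholds multiplied by $1+\gamma/2$. The individual $\omega_J$ gives this report whenever $\gamma$-overuse permits it, and otherwise reports truthfully.

Take $\eta=\gamma\tau_\kappa/8\le\gamma/16$. We claim that (2) makes the reference report permissible. Write $r,\kappa$ for the values under $u$, and $r',\kappa'$ for those under $\omega_J$.

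If the reference is indifference, then $R\le\frac32\tau_r$. Hence $r'<(1+\gamma/2)\tau_r+\frac32\eta\tau_r\le(1+\gamma)\tau_r$, and indifference is permitted.

Otherwise $R=r\ge(1+\gamma/2)\tau_r$, so $r'>(1-\eta)r\ge\tau_r$. Two possibilities remain.

- If the reference is decisive, then $\kappa'$ has the sign of $\kappa$, and $|\kappa'|\ge(1+3\gamma/8)\tau_\kappa r\ge\tau_\kappa r'$.
- If the reference is conflict, then $|\kappa'|<(1+5\gamma/8)\tau_\kappa r\le(1+\gamma)(1-\eta)\tau_\kappa r\le(1+\gamma)\tau_\kappa r'$.

This proves the claim. Repeat the last two steps of the proof of Theorem 3.2 with the reference report in place of $A_0$. The value of $\eta$ has been multiplied by $\gamma/4$, so the exponent is multiplied by $\gamma^2/16$. ∎

## B Supplemental Materials from Section 4

### B.1 The Consistent Set

Let $K$ be the set of weights for which the observed $A$ is admissible. No query separates two members of $K$.

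When proving the upper bounds, we may assume that $\sigma$ is below a small absolute constant, since both regrets are at most $1$. We may also assume that both thresholds are positive, by Section 2.3 and continuity of the claimed bounds.

**Lemma B.1.** If $\tau_r,\tau_\kappa\in(0,1/64]$, every pair in $K$ satisfies

$$\|v\|_1\le256\sigma,\qquad\|v\|_2\le256\big(\sigma+\tau_\kappa\tau_r\sqrt d\big)\|\mu\|_2.$$

*Proof.* If $p<32\tau_r$, then $\|v\|_2\le\|v\|_1\le128\tau_r$ and $\|\mu\|_2\ge1/2$, which suffices.

Otherwise, Lemma A.2 shows that the second inequality in (4) fails for every $g$. Take $g_j=\operatorname{sign}v_j$ where $|v_j|>128\tau_\kappa\mu_j$, and $g_j=0$ elsewhere. This gives

$$\sum_j\big[\,|v_j|-128\tau_\kappa\mu_j\big]_+\le128\tau_\kappa\tau_r.$$

Hence $\|v\|_i\le128\tau_\kappa(\|\mu\|_i+\tau_r)$ for $i=1,2$. Finish with $\|\mu\|_1=1\le\sqrt d\,\|\mu\|_2$. ∎

### B.2 Proof of Theorem 4.1

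**Lower bound.** Suppose an unseparated pair has decisiveness values $\theta$ and $-\theta$ on some $q$. Every $\widehat\omega$ is nonpositive on $q$ or on $-q$, so it has regret at least $|\theta|$ for one member of the pair. We give two such pairs, padded with zeros if $d>2$.

For $0<t<\tau_\kappa$, take $\omega^\pm=(\frac{1\pm t}2,\frac{1\mp t}2)$. If $q_1+q_2\le0$, the positive evidence under either vector is at most $\frac{1+t}{1-t}$ times the negative evidence, so $\kappa\le tr$. By this and the symmetric statement, every decisive answer has the sign of $q_1+q_2$. The pair is therefore unseparated. The query $(1,-1)$ gives values $\pm t$.

For $0<t<\tau_r/(1+\tau_r)$, take $(1,0)$ and $(1-t,t)$. A query decisive for the first has $|q_1|\ge\tau_r$. Since $(1-t)\tau_r>t$, its decisiveness under the second has the same sign. This pair is also unseparated. The query $(-\frac t{2-t},1)$ gives values $\mp\frac t{2-t}$.

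Letting $t$ approach its upper limit in each example proves the lower bound.

**Upper bound, Case 1: every coordinate of every member of $K$ is at most $1-2056\sigma$.**

Fix a pair in $K$ and $g\in[-1,1]^d$. Put $\lambda=\tau_r+\|v\|_1$. Then $\lambda\le257\sigma\le p/8$, so Lemma A.1 provides a vector $z$. Both valences of $z^\circ$ are within $\|v\|_1/2$ of $D(z)\ge\lambda$, so both are at least $\tau_r$. Since $z^\circ$ does not separate the pair, (3) gives

$$\tfrac12\langle v,z\rangle\le\tau_\kappa\big(D(z)+\tfrac12\|v\|_1\big).$$

By Lemma A.1, this implies

$$\langle v,g\rangle\le2\tau_\kappa D(g)+O(\sigma^2). \tag{6}$$

Both (6) and Lemma B.1 extend by continuity to the closure $\overline K$.

For $\theta\in(0,1]$, consider the nonempty compact set

$$Z=\{q\in[-1,1]^d:\langle\omega,q\rangle=\theta\text{ for some }\omega\in\overline K\}.$$

If some $\widehat\omega\in\Delta$ is positive on all of $Z$, then $\operatorname{WC}(\widehat\omega;\omega)\le\theta$ for every $\omega\in K$. Indeed, any $q$ with $\langle\omega,q\rangle>\theta$ can be scaled down into $Z$.

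Suppose no such $\widehat\omega$ exists. By the minimax theorem, the convex hull of $Z$ contains a coordinatewise nonpositive vector. So there is a finitely supported random pair $(\omega,q)$ with $\omega\in\overline K$, $\langle\omega,q\rangle=\theta$ and $\mathbb Eq\le0$. Let $(\omega',q')$ be an independent copy and put $g=(q-q')/2$. Then

$$\mathbb E\langle v,g\rangle=\theta-\langle\mathbb E\omega,\mathbb Eq\rangle\ge\theta.$$

Fix $\omega_0\in K$. By Lemma B.1, both $\langle\mu,q\rangle$ and $\langle\mu,q'\rangle$ equal $\theta+O(\sigma)$, and $\|\mu-\omega_0\|_1=O(\sigma)$. Therefore

$$D(g)\le\langle\mu,|g|\rangle+|\langle\mu,g\rangle|\le\langle\omega_0,|g|\rangle+O(\sigma).$$

If $F_j$ is the distribution function of $q_j$, then

$$\mathbb E|g_j|=\int_{-1}^1F_j(t)(1-F_j(t))\,dt\le\tfrac12.$$

Taking expectations in (6) gives $\theta\le\tau_\kappa+C'\sigma^2$ for an absolute constant $C'$. So the desired $\widehat\omega$ exists for $\theta=\tau_\kappa+(C'+1)\sigma^2$.

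**Upper bound, Case 2: some member of $K$ has a coordinate, say the first, above $1-2056\sigma$.**

By Lemma B.1, every member has the form $\omega=(1-\|x\|_1,x)$ with $\|x\|_1=O(\sigma)$. Let $\zeta=C''\sigma^{3/2}$ for a large absolute constant $C''$. We claim that any two members satisfy

$$\|x-x'\|_1\le\zeta\qquad\text{or}\qquad\|x\|_1+\|x'\|_1\le\tau_r+\zeta. \tag{7}$$

Suppose both fail, with $\|x\|_1\ge\|x'\|_1$. Define

$$w=(1-\sqrt\sigma)\mathbf 1+\sqrt\sigma\operatorname{sign}(x-x'),\quad\alpha=\langle x,w\rangle,\quad\alpha'=\langle x',w\rangle,\quad\Lambda=\frac{1+\tau_\kappa}{1-\tau_\kappa}.$$

The entries of $w$ lie in $[1-2\sqrt\sigma,1]$, and $\alpha-\alpha'\ge\sqrt\sigma\|x-x'\|_1>C''\sigma^2$. Since $(\Lambda^2-1)\alpha'=O(\sigma^2)$, a large $C''$ gives $\alpha\ge\Lambda^2\alpha'$.

Consider $q=(-\alpha/(\Lambda\omega_1),\,w)$, which lies in the cube for small $\sigma$.

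- Under $\omega$, the positive evidence is $\alpha$ and the negative evidence is $\alpha/\Lambda$. So $\kappa_\omega(q)=\tau_\kappa r_\omega(q)>0$.
- Under $\omega'$, the positive evidence is $\alpha'$. Since $\omega'_1\ge\omega_1$, the negative evidence is at least $\alpha/\Lambda\ge\Lambda\alpha'$. So $-\kappa_{\omega'}(q)\ge\tau_\kappa r_{\omega'}(q)>0$.

Both valences are at least

$$\alpha/\Lambda+\alpha'\ge\|x\|_1+\|x'\|_1-O(\sigma^{3/2})\ge\tau_r$$

for large $C''$. Thus $q$ separates the pair, a contradiction. This proves (7).

If every member has $\|x\|_1\le\tau_r/2$, set $\widehat x=0$. Otherwise, choose a member with $\|x^*\|_1>\tau_r/2$ and set

$$\widehat x=\Big(1-\frac{\tau_r}{2\|x^*\|_1}\Big)x^*.$$

Then $\|\widehat x-x^*\|_1=\tau_r/2$ and $\|\widehat x\|_1=\|x^*\|_1-\tau_r/2$. Applying either alternative of (7) to $x$ and $x^*$ shows that every member has $\|x-\widehat x\|_1\le\tau_r/2+\zeta$.

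Output $\widehat\omega=(1-\|\widehat x\|_1,\widehat x)$. By (1) with $t=\omega_1/\widehat\omega_1=1+O(\sigma)$,

$$\operatorname{WC}(\widehat\omega;\omega)\le\|x-t\widehat x\|_1\le\tau_r/2+O(\sigma^{3/2}).\qquad∎$$

### B.3 Proof of Theorem 4.2

Center the five candidates, so that $y^1,\dots,y^5$ are uniform on $[-\frac12,\frac12]^d$. Put $\Phi(w)=\mathbb E\max_i\langle w,y^i\rangle$. By symmetry, the expected gap between the best and worst candidates under $w$ is $2\Phi(w)$. Moreover,

$$\max\{\|w\|_\infty/3,\ \|w\|_2/9\}\le\Phi(w)\le\|w\|_2. \tag{8}$$

The upper bound is the usual sub-Gaussian maximal inequality, with variance proxy $\|w\|_2^2/4$. The bound $\|w\|_\infty/3$ comes from choosing the candidate that is best on a single coordinate. For the remaining bound, let $X=\langle w,y^1-y^2\rangle$, so that $\Phi(w)\ge\frac12\mathbb E|X|$. The coordinates of $y^1-y^2$ are independent and symmetric, with second moment $1/6$ and fourth moment $1/15$. So (5) gives $\mathbb E|X|\ge\|w\|_2/\sqrt{18}$.

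**Lower bound.** Let $u$ be uniform on $[d]$, let $s=\frac34\tau_\kappa\tau_r$, and put $\omega^j=(1-s)u+se_j$. If $\kappa_u(q)\le0$, then $\kappa_{\omega^j}(q)\le s$. If $\kappa_u(q)\ge0$, then $\kappa_{\omega^j}(q)\ge-s$. Decisive queries have $|\kappa|\ge\tau_\kappa\tau_r>s$, so the tally is admissible for every $\omega^j$.

Given the tally, the learner's rule $F$ does not depend on $j$. The vectors $\omega^j$ average to $u$, so

$$\frac1d\sum_j\mathbb E\langle\omega^j,y^F\rangle=\mathbb E\langle u,y^F\rangle\le\Phi(u)\le\frac1{\sqrt d}.$$

By symmetry and (8), all $\Phi(\omega^j)$ are equal and at least $s/3$. Hence, for some $j$, the average regret is at least

$$\frac12-\frac{\Phi(u)}{2\Phi(\omega^j)}\ge\frac12-\frac3{2s\sqrt d}=\frac12-\frac2{\tau_\kappa\tau_r\sqrt d}.$$

**Upper bound.** Use the linear rule of any $\omega'\in K$, and let $\omega$ be the true weights. If the rule chooses $\widehat y$ and the best candidate is $y^*$, then $\langle\omega,y^*-\widehat y\rangle\le\langle v,y^*-\widehat y\rangle$. The expected loss is therefore at most $2\Phi(v)$. By (8), the average regret is at most $9\|v\|_2/\|\omega\|_2$.

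Put $\xi=256(\sigma+\tau_\kappa\tau_r\sqrt d)$. If $\xi>1$, there is nothing to prove. Otherwise Lemma B.1 gives

$$\|\mu\|_2\le\|\omega\|_2+\tfrac12\|v\|_2\le\|\omega\|_2+\tfrac12\|\mu\|_2.$$

So $\|v\|_2\le2\xi\|\omega\|_2$, and the average regret is at most $18\xi$. ∎
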